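# Superexponential Decay for a Dissipative Dynamical System with Linear and Gradient-Driven Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast all trajectories of

$$\ddot x(t)+\lambda\dot x(t)+\nabla f\big(\dot x(t)\big)+\nabla\Phi\big(x(t)\big)=0,\qquad x(t)\in\mathbb R^n,$$

can be made to converge by choosing the convex function $f$. The constant $\lambda>0$ and the convex potential $\Phi$ are fixed, $\nabla\Phi$ is locally Lipschitz, and $\Phi$ has a Hessian with eigenvalues $0<\mu_1\le\dots\le\mu_n$ at its minimizer. If $\lambda^2<4\mu_n$, we construct a convex $C^1$ function $f$, smooth away from its minimum point $0$, for which every trajectory converges faster than any exponential. No such $f$ exists if $\lambda^2>4\mu_n$, or if $\lambda^2=4\mu_n$ and $\Phi$ is quadratic. If $\lambda^2<4\mu_1$ and $\nabla f$ is required to be $L$-Lipschitz, the best exponential decay rate of the energy is exactly $\lambda+L$.

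**Keywords:** dissipative dynamical systems, nonlinear damping, critical damping, optimal decay rate.

**AMS Subject Classification:** 34D05; 34C15; 37N05; 93D15.

## 1 Introduction

Let $\lambda>0$, and let $f,\Phi:\mathbb R^n\to\mathbb R$ be convex $C^1$ functions attaining their minimum value $0$ at the origin. We consider the system

$$(GD)\qquad \ddot x(t)+\lambda\dot x(t)+\nabla f\big(\dot x(t)\big)+\nabla\Phi\big(x(t)\big)=0$$

and its energy $E(t)=\frac12|\dot x(t)|^2+\Phi(x(t))$. For $f=0$ this is the heavy ball with friction [2, 5]. Wu and Xue [11] derived $(GD)$ for a ball carrying a thruster controlled by its velocity. They proved that $E$ decays exponentially when $f$ and $\Phi$ are of class $C^2$ and $\Phi$ is strongly convex.

In that work the thruster is a perturbation which convergence survives. We ask what it can achieve: *given $\lambda$ and $\Phi$, how fast can one convex function $f$ bring all trajectories to the minimizer?* To measure this, put

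$$\Gamma(f)=\inf\ \liminf_{t\to+\infty}\frac1t\log\frac1{E(t)}\in[0,+\infty],$$

where the infimum is taken over all trajectories of $(GD)$.

Suppose that $\nabla\Phi$ is locally Lipschitz and that $\Phi$ has a positive definite Hessian $K$ at the origin, with eigenvalues $\mu_1\le\dots\le\mu_n$. Linear friction faces the barrier of critical damping: whatever the damping matrix, the exponent is at most $2(\det K)^{1/2n}$. Freitas and Lancaster [6] study the corresponding optimization problem. The barrier persists for every $f$ of class $C^2$ (Proposition 1).

Faster decay is known for other kinds of friction. The closest result is due to Ghisi, Gobbino and Haraux [7], who obtain arbitrarily fast decay for linear equations with a pulsating *time-dependent* coefficient. Ruderman [9] uses a damping which also depends on the *position*.

For monotone friction depending on the velocity alone, the known results are less favourable. Dry friction can stop the motion in finite time, but in general away from the minimizer [1]. With the friction $|v|^{p-1}v$, $0<p<1$, exceptional orbits of the oscillator reach the origin in finite time and the others decay only polynomially (Vázquez [10], Amann and Díaz [3]). Further results on such feedback laws are in [4]. To our knowledge, no autonomous monotone friction was known to beat critical damping along all trajectories.

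We prove two main results.

- If $\lambda^2<4\mu_n$, then $\Gamma(f)=+\infty$ for some convex $f$ which is smooth away from the origin. If $\lambda^2>4\mu_n$, then $\Gamma(f)\le\lambda$ for every $f$ (Theorem 2). The threshold involves the *largest* eigenvalue: one underdamped mode suffices, however overdamped the others are.
- If $\lambda^2<4\mu_1$, the maximum of $\Gamma(f)$ over convex $f$ with $L$-Lipschitz gradient is exactly $\lambda+L$ (Theorem 3). This is the exponent of the linear friction $(\lambda+L)\dot x$ when it is underdamped. A nonlinear friction attains it for every $L$, so the loss caused by overdamping can be avoided entirely.

The idea of alternating strong and weak damping comes from [7]. Here there is no clock, and one autonomous law must synchronize all trajectories by itself. To treat overdamped modes we use the classical fact that a real eigenvector can change sign along a loop of matrices [8].

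Section 2 describes the mechanism. Section 3 contains the upper bounds for $\Gamma(f)$, and Section 4 the construction for quadratic potentials. The main theorems and two examples are in Section 5.

## 2 The Mechanical Interpretation

This section is informal and is not used in the proofs.

Consider $\ddot x+M\dot x+\mu x=0$ with $M>2\sqrt\mu$. It has a slow mode $e^{-st}$ and a fast mode $e^{-s_+t}$, with $s+s_+=M$. Almost every trajectory ends by creeping along the slow mode. Creeping erases the initial condition: up to a sign, a time shift and a small error, all trajectories become the same. The speed then determines the state, and the thruster can read the speed.

Now weaken the friction in one range of speeds, which we call a window. If the ball is underdamped there, it surges forward, and a well chosen window leaves it on the fast mode. The accuracy gained while creeping keeps it there for about as long as it has crept. Then it creeps again until the next window. The mean rate of this cycle is $(s+s_+)/2=M/2$.

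An overdamped coordinate cannot surge. In the presence of a second coordinate, however, we can rotate the direction of strongest friction through half a turn as the speed decreases. The ball follows and arrives on the other side of the minimizer. Some intermediate window therefore removes the slow mode. If the remaining coordinates are already damped quickly, the same cycle applies.

## 3 Upper Bounds for the Decay Rate

We work throughout under the following assumptions:

$$(\mathcal A_\Phi)\quad\begin{cases}\Phi\text{ is convex and of class }C^1,\ \nabla\Phi\text{ is locally Lipschitz},\ \Phi(0)=0;\\ \nabla\Phi(x)=Kx+o(|x|)\text{ as }x\to0,\text{ where }K=\operatorname{diag}(\mu_1,\dots,\mu_n),\ 0<\mu_1\le\dots\le\mu_n.\end{cases}$$

$$(\mathcal A_f)\quad f\text{ is convex and of class }C^1,\text{ and }\min f=f(0)=0.$$

Taking $K$ diagonal is only a choice of orthonormal basis. The potential is coercive, $0$ is its only critical point, and $\dot E\le-\lambda|\dot x|^2$. Hence solutions exist for all $t\ge0$. Monotonicity of $\nabla f$ and Gronwall's lemma give forward uniqueness and continuous dependence. LaSalle's principle gives $E(t)\to0$.

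For a state $X=(x,v)$ we write

$$\|X\|^2=\langle Kx,x\rangle+|v|^2 .$$

Then $2E=(1+o(1))\|X\|^2$ as $X\to0$.

**Proposition 1.** *If $\nabla f$ is differentiable at $0$, then $\Gamma(f)\le2(\det K)^{1/2n}$.*

*Proof.* The matrix $\mathcal L$ of the linearized first order system has determinant $\det K$. So it has an eigenvalue of modulus at most $(\det K)^{1/2n}$. Take $\sigma>(\det K)^{1/2n}$ such that no eigenvalue has real part $-\sigma$. Then $\mathcal L+\sigma I$ is hyperbolic and has an unstable direction. Hence there is a quadratic form $q$, positive somewhere, whose derivative along the field $(\mathcal L+\sigma I)X$ is positive definite.

It follows that $\dot q\ge-2\sigma q$ along trajectories of $(GD)$ of small energy. Such a trajectory with $q>0$ initially satisfies $E(t)\ge ce^{-2\sigma t}$ with $c>0$. $\square$

**Proposition 2.** *Assume that $\lambda^2>4\mu_n$, or that $\lambda^2=4\mu_n$ and $\Phi$ is quadratic. Then $\Gamma(f)\le\lambda$ for every $f$ satisfying $(\mathcal A_f)$.*

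*Proof.* In both cases $|\nabla\Phi|^2\le\frac{\lambda^2}2\Phi$ on some set $\{\Phi\le c\}$ with $c>0$. Start at rest from a nonzero point of this set, and put $p=\sqrt{2\Phi(x)}$ and $q=|\dot x|$. As long as $p>0$, we have almost everywhere

$$\dot p\ge-\tfrac\lambda2q,\qquad \dot q\le-\lambda q+\tfrac\lambda2p,$$

because $\langle\nabla f(v),v\rangle\ge0$. Therefore $\dot p-\dot q\ge-\frac\lambda2(p-q)$. So $p(t)\ge p(0)e^{-\lambda t/2}$ for all $t\ge 0$, and $E(t)\ge E(0)e^{-\lambda t}$. $\square$

**Proposition 3.** *If $\nabla f$ is $L$-Lipschitz, then $\limsup_{t\to+\infty}\frac1t\log\frac1{E(t)}\le\lambda+L$ for almost every initial state. In particular, $\Gamma(f)\le\lambda+L$.*

*Proof.* The vector field of $(GD)$ on $\mathbb R^{2n}$ is locally Lipschitz, with divergence at least $-n(\lambda+L)$ almost everywhere. By Liouville's theorem, the flow at time $t$ multiplies volumes by at least $e^{-n(\lambda+L)t}$.

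Let $r>\lambda+L$. For large integers $k$, the set $\{E\le e^{-rk}\}$ has volume at most $Ce^{-nrk}$. So the initial states with $E(k)\le e^{-rk}$ have volume at most $Ce^{-n(r-\lambda-L)k}$. The Borel–Cantelli lemma and the monotonicity of $E$ finish the proof. $\square$

## 4 Fast Damping Laws for Quadratic Potentials

A *law* is an even function $\psi\in C^{1,1}(\mathbb R^n)$ with $\psi(0)=0$ such that

$$\alpha I\le\nabla^2\psi\le\beta I\quad\text{a.e., for some }\lambda<\alpha\le\beta<+\infty .$$

We then say that $\psi$ has *slopes in* $[\alpha,\beta]$. It has *slopes inside* $(\lambda,\Lambda)$ if we can take $\beta<\Lambda$. For every law, $f=\psi-\frac\lambda2|\cdot|^2$ satisfies $(\mathcal A_f)$. A law is *self-similar* if $\psi(qv)=q^2\psi(v)$ for some $q>1$ and all $v$.

We study the forced equation

$$\ddot x+\nabla\psi(\dot x)+Kx=h(t),\qquad X=(x,\dot x).\tag{4.1}$$

Let $S_\psi(t)$ be its flow when $h=0$. The law has *rate* $\rho$ if $\|S_\psi(t)Y\|\le Ce^{-\rho t}\|Y\|$ for some $C$, all $Y$ and all $t\ge0$.

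**Lemma 1.** *Let $\psi$ have slopes in $[\alpha,\beta]$, and let $X$ solve (4.1).*

(i) *For every $Y$, $\ \|X(t)-S_\psi(t)Y\|\le\|X(0)-Y\|+\int_0^t|h|$.*

(ii) *The function $\|S_\psi(t)Y\|$ is nonincreasing, and*
$$e^{-\beta t}\|Y\|\le\|S_\psi(t)Y\|\le C_0e^{-c_0t}\|Y\|,$$
*where $c_0,C_0>0$ depend only on $\alpha,\beta,K$.*

(iii) *If $\psi$ has rate $\rho'>\rho>0$ with constant $C'$, there are $C,\eta>0$, depending only on $\rho,\rho',C'$, such that*
$$\|X(t)\|\le Ce^{-\rho t}\|X(0)\|+C\sup_{[0,t]}|h| .$$
*The last term can be omitted if $|h|\le\eta\|X\|$ on $[0,t]$.*

*Proof.* For (i), differentiate the squared distance and use the monotonicity of $\nabla\psi$.

For (ii), note that $-\beta\|X\|^2\le\frac12\frac d{dt}\|X\|^2\le-\alpha|\dot x|^2$ when $h=0$. The upper bound follows by differentiating $\|X\|^2+\varepsilon\langle x,\dot x\rangle$ with $\varepsilon$ small.

For (iii), choose $T>0$ with $C'e^{-\rho'T}\le\frac12e^{-\rho T}$. By (i),

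$$\|X(t+T)\|\le\tfrac12e^{-\rho T}\|X(t)\|+\int_t^{t+T}|h| .$$

Iteration gives the first assertion. If $|h|\le\eta\|X\|$, the integral is at most $\eta Te^{\eta T}\|X(t)\|$. It then suffices to take $\eta Te^{\eta T}\le\frac12e^{-\rho T}$. $\square$

The next lemma lets a law change slowly with the speed.

**Lemma 2.** *Let $\psi^\vartheta=\sum_ip_i(\vartheta)\phi_i$, $\vartheta\in\mathbb R$, be laws with slopes in $[\alpha,\beta]$. Here the sum is finite, the $\phi_i\in C^{1,1}$ are even and vanish at $0$, and the $p_i$ are smooth and constant on $(-\infty,0]$ and on $[1,+\infty)$. For $b>0$ and $0<\varepsilon\le1$, put*

$$\vartheta(v)=\varepsilon\log(b/|v|),\qquad\Psi(v)=\psi^{\vartheta(v)}(v),\qquad \Psi(0)=0.$$

*Then $\Psi=\psi^0$ for $|v|\ge b$, and $\Psi=\psi^1$ for $|v|\le be^{-1/\varepsilon}$. With $C$ independent of $b$ and $\varepsilon$, the eigenvalues of $\nabla^2\Psi$ lie in $[\alpha-C\varepsilon,\beta+C\varepsilon]$ a.e., and*

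$$|\nabla\Psi(v)-\nabla\psi^\vartheta(v)|\le C\big(\varepsilon+|\vartheta(v)-\vartheta|\big)|v|\qquad(\vartheta\in\mathbb R).\tag{4.2}$$

*In particular, $\Psi$ is a law for small $\varepsilon$.*

*Proof.* Apply the Leibniz rule, using $|\phi_i|\le C|v|^2$, $|\nabla\phi_i|\le C|v|$, $|\nabla\vartheta|=\varepsilon/|v|$ and $|\nabla^2\vartheta|\le C\varepsilon/|v|^2$. $\square$

We now describe laws with a single slow mode. Write $x=(x_1,x')$ and consider

$$\varphi(v)=\tfrac M2v_1^2+\chi(v'),\qquad M>\max\{\lambda,2\sqrt{\mu_1}\}.\tag{4.3}$$

Here $\chi$ is a self-similar law on $\mathbb R^{n-1}$, absent if $n=1$. Its rates refer to the matrix $\operatorname{diag}(\mu_2,\dots,\mu_n)$.

Let $s<s_+$ be the roots of $z^2-Mz+\mu_1$. Let $\xi$ be the positive multiple of $(e_1,-se_1)$ with $\|\xi\|=1$, so that $e^{-st}\xi$ is a solution for $\varphi$. Let $a(X)$ be the multiple of $s_+x_1+v_1$ with $a(\xi)=1$, and put $PX=X-a(X)\xi$. The norm $\|PX\|$ is equivalent to $|sx_1+v_1|+|x'|+|v'|$.

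Suppose that $s<\rho<s_+$ and, if $n\ge2$, that $\chi$ has a rate greater than $\rho$. The equations for the first coordinate and for $x'$ are decoupled. By Lemma 1(iii), solutions of (4.1) with the law $\varphi$ therefore satisfy

$$\Big|\frac d{dt}\big(e^{st}a(X)\big)\Big|\le Ce^{st}|h|,\qquad \|PX(t)\|\le Ce^{-\rho t}\|PX(0)\|+C\sup_{[0,t]}|h| .\tag{4.4}$$

A *window* for $\varphi$ is a law $\tilde\varphi$ such that $\tilde\varphi-\varphi$ is supported in $\{\delta\le|v|\le1\}$ for some $\delta\in(0,1)$. For $\theta\in[0,1]$, put $\varphi_\theta=(1-\theta)\varphi+\theta\tilde\varphi$. Let $X_\theta:\mathbb R\to\mathbb R^{2n}$ be the unforced solution for $\varphi_\theta$ which equals $e^{-st}\xi$ as long as its speed exceeds $1$.

By Lemma 1(ii), there is $T_0$ such that $\|X_\theta(t)\|\le\delta$ for all $t\ge T_0$ and all $\theta$. Hence

$$A(\theta)=e^{st}a\big(X_\theta(t)\big)\qquad(t\ge T_0)$$

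does not depend on $t$. It is continuous in $\theta$ by Lemma 1(i), and $A(0)=1$. We call the window *effective* if $A$ vanishes somewhere on $[0,1]$.

**Proposition 4.** *Let $\varphi$ and $\rho$ be as above, and let $\tilde\varphi$ be an effective window. Suppose that $\varphi$ and $\tilde\varphi$ have slopes in $[\alpha,\beta]$. Then for every $r<(s+\rho)/2$ there is a self-similar law with slopes in $[\alpha,\beta]$ and rate $r$.*

*Proof.* Put $w=\tilde\varphi-\varphi$ and $G=\sup|\nabla w|$. Take a large $Q>1/\delta$ with $\varphi(Qv)=Q^2\varphi(v)$. For a value $\theta\in[0,1]$ to be chosen later, define

$$\psi(v)=\varphi(v)+\theta\sum_{k\in\mathbb Z}Q^{2k}w(Q^{-k}v).$$

The summands have disjoint supports, and $\psi(v)=Q^{2k}\varphi_\theta(Q^{-k}v)$ near the $k$-th support. So $\psi$ is a law with slopes in $[\alpha,\beta]$, and $\psi(Qv)=Q^2\psi(v)$. Moreover,

$$|\nabla\psi-\nabla\varphi|\le G\ \text{ for }|v|\le\delta Q,\qquad\nabla\psi=\nabla\varphi\ \text{ for }1\le|v|\le\delta Q.\tag{4.5}$$

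Set

$$T=\frac{2\log Q}{s+\rho},\qquad\eta=Qe^{-\rho T}=Q^{-1}e^{sT}=Q^{-\frac{\rho-s}{\rho+s}} .$$

In Steps 1 and 2, all constants are independent of $Q$, of $\theta$ and of the solution, and $Q$ is taken large in terms of them.

Let $R>1$ be a constant, fixed in Step 1. Consider an unforced solution $X$ for $\psi$ with $\|X(0)\|=RQ$. Let $\tau$ be the first time at which $\|X(\tau)\|=R$.

*Step 1. There is a constant $D$ such that $\tau\ge T$ implies $\min_\pm\|X(\tau)\pm R\xi\|\le D\eta$.*

Let $t_0$ be the first time at which $\|X\|=\delta Q$, and put $t_1=t_0+\rho^{-1}\log Q$. For $t\ge t_0$, $X$ solves (4.1) with the law $\varphi$ and a forcing $|h|\le G$. By (4.4),

$$\|PX(t)\|\le B\qquad(t\ge t_1),$$

where $B$ does not depend on $R$. Fix $R$ so large that every state $Y$ with $\|Y\|\ge R$ and $\|PY\|\le B$ has speed greater than $1$. Then (4.5) gives

$$h(t)=0\qquad\text{for }t_1\le t\le\tau.\tag{4.6}$$

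By Lemma 1(ii), $t_0$ is bounded by a constant. Since $\rho>s$, it follows that $t_1\le T$ for large $Q$. If $\tau\ge T$, then (4.4) and (4.6) yield

$$\|PX(\tau)\|\le CBe^{-\rho(\tau-t_1)}\le CQe^{-\rho T}=C\eta .$$

As $\|X(\tau)\|=R$, the claim follows.

*Step 2. One can choose $\theta$ so that $\min_\pm\|X(0)\pm RQ\xi\|\le D\eta Q$ implies $T\le\tau\le T+C$.*

Since $\psi$ is even, we may assume that $\|X(0)-RQ\xi\|\le D\eta Q$. Put $t_*=s^{-1}\log R$ and $Y(t)=QX_\theta(t-t_*)$. The state $R\xi$ has speed greater than $1$, so $Y(0)=RQ\xi$.

The function $Y$ is an unforced solution for the law $Q^2\varphi_\theta(\cdot/Q)$. The gradient of this law differs from $\nabla\psi$ by at most $G$ on $\{|v|\le RQ\}$. Fix a constant $t_2\ge\max\{t_0,T_0+t_*\}$. By Lemma 1(i) and the definition of $A$,

$$\|X(t_2)-Y(t_2)\|\le D\eta Q+Gt_2,\qquad e^{st_2}a\big(Y(t_2)\big)=RQA(\theta).$$

Lemma 1(ii) gives $\tau\ge\beta^{-1}\log Q\ge t_2$. Integrate the first inequality of (4.4) over $[t_2,\tau]$, and use (4.5) and (4.6). Since $\eta Q=e^{sT}$ and $t_1\le T$, we obtain

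$$\big|e^{s\tau}a(X(\tau))-RQA(\theta)\big|\le C\big(\eta Q+1+e^{st_1}\big)\le C_1e^{sT}.$$

Let $\|a\|$ be the norm of the functional $a$, and put $N=C_1+\|a\|R$. The window is effective, $A(0)=1$, and $\eta\to0$ as $Q\to+\infty$. So for large $Q$ we can choose $\theta$ with $A(\theta)=N\eta/R$. Then $RQA(\theta)=Ne^{sT}$, and

$$\|a\|Re^{sT}\le e^{s\tau}a(X(\tau))\le(N+C_1)e^{sT}.$$

Since $a(X(\tau))\le\|a\|R$, the left inequality gives $\tau\ge T$. Step 1 now gives $|a(X(\tau))|\ge R/2$ for large $Q$. The right inequality then gives $\tau\le T+C$.

*Step 3. Conclusion.*

Follow any nonzero solution through the successive levels $\|X\|=RQ^k$. By self-similarity, Steps 1 and 2 apply to every passage from one level to the next. If some passage lasts at least $T$, then by induction every later passage lasts between $T$ and $T+C$. So at most one passage lasts longer than $T+C$.

By Lemma 1(ii), the duration of that passage and the time needed to reach the first level are bounded independently of the solution. Hence $\psi$ has rate $(\log Q)/(T+C)$. This tends to $(s+\rho)/2$ as $Q\to+\infty$. $\square$

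It remains to find effective windows. The two constructions are different.

**Lemma 3.** *Let $n=1$ and $\lambda<2\sqrt{\mu_1}<M<\Lambda$. Then $\varphi(v)=\frac M2v^2$ has an effective window with slopes inside $(\lambda,\Lambda)$.*

*Proof.* Fix $\gamma\in(\lambda,2\sqrt{\mu_1})$. Apply Lemma 2 twice, to pass from $\varphi$ to $\frac\gamma2v^2$ and back. We obtain $b\in(0,1)$ and $[\alpha,\beta]\subset(\lambda,\Lambda)$ with the following property. For every small $d>0$ there is a window with slopes in $[\alpha,\beta]$ which equals $\frac\gamma2v^2$ for $d\le|v|\le b$.

Write $X_\theta=(x_\theta,\dot x_\theta)$. From the time at which $\|X_1\|=b$, the function $X_1$ solves

$$\ddot x+\gamma\dot x+\mu_1x=h,\qquad|h|\le2\beta d .$$

This equation is underdamped. So there is $c>0$ such that every unforced solution of initial norm $b$ has $x\le-c$ at some time within one period. By Lemma 1(i), $x_1$ takes a negative value if $d$ is small. Fix such a $d$.

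Suppose that $A>0$ on $[0,1]$, and let $J=\{\theta\in[0,1]:x_\theta>0\text{ on }\mathbb R\}$. As $t\to+\infty$, we have $X_\theta(t)=A(\theta)e^{-st}\xi+O(e^{-s_+t})$ uniformly in $\theta$. Hence all $x_\theta$ are positive outside one compact time interval, and $J$ is open in $[0,1]$.

The set $J$ is also closed. Indeed, a zero of a nonnegative $x_\theta$ would be a zero of $X_\theta$, which Lemma 1(ii) excludes. But $0\in J$ and $1\notin J$, a contradiction. $\square$

**Lemma 4.** *Let $n\ge2$, and let $\chi$ be a self-similar law on $\mathbb R^{n-1}$. For all sufficiently large $M$, the law (4.3) has an effective window.*

*Proof.* Fix $c>\max\{\lambda,2\sqrt{\mu_n}\}$, and put $m=M-c>0$. Choose smooth functions $p,\omega$ on $\mathbb R$ as follows:

- $0\le p\le1$, with $p=0$ outside $(0,1)$ and $p=1$ on $[\frac13,\frac23]$;
- $\omega=0$ on $(-\infty,\frac13]$ and $\omega=\pi$ on $[\frac23,+\infty)$.

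With $\nu_\vartheta=\cos\omega(\vartheta)\,e_1+\sin\omega(\vartheta)\,e_2$, define the laws

$$\psi^\vartheta(v)=\tfrac m2\langle\nu_\vartheta,v\rangle^2+\tfrac c2v_1^2+p(\vartheta)\tfrac c2|v'|^2+\big(1-p(\vartheta)\big)\chi(v').$$

They have the form required in Lemma 2, and $\psi^0=\psi^1=\varphi$. Let $S_\vartheta$ be the flow of $\psi^\vartheta$.

*Step 1. The slow direction changes sign along the loop.* We claim that for large $M$ there are numbers $s_\vartheta>0$, unit states $\xi_\vartheta$ and linear functionals $a_\vartheta$ with the following properties. They are continuous in $\vartheta$, and $a_\vartheta(\xi_\vartheta)=1$. They equal $(s,\xi,a)$ for $\vartheta\le\frac13$ and $(s,-\xi,-a)$ for $\vartheta\ge\frac23$. Finally, for some $\rho_0>\max s_\vartheta$ and uniformly in $\vartheta$,

$$\|S_\vartheta(t)Y-e^{-s_\vartheta t}a_\vartheta(Y)\xi_\vartheta\|\le Ce^{-\rho_0t}\|Y\|.\tag{4.7}$$

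For $\vartheta\in[\frac13,\frac23]$ the equation is linear, with damping matrix $F=cI+m\nu_\vartheta\nu_\vartheta^T$. If $-\sigma$ is an eigenvalue of the first order system, then

$$\sigma^2-\sigma\langle Fu,u\rangle+\langle Ku,u\rangle=0$$

for some complex unit vector $u$. Since $c^2>4\mu_n$, the number $\sigma$ is real and positive.

Fix $\sigma_0\in(0,c/2)$ such that $B_\sigma=K-(c\sigma-\sigma^2)I$ is positive definite for $0\le\sigma\le\sigma_0$. On this interval,

$$\det(\sigma^2I-\sigma F+K)=\det B_\sigma\cdot\big(1-m\sigma\langle B_\sigma^{-1}\nu_\vartheta,\nu_\vartheta\rangle\big).$$

The function $\sigma\langle B_\sigma^{-1}\nu_\vartheta,\nu_\vartheta\rangle$ has positive derivative and is at least $\sigma/\mu_n$. So for $m>\mu_n/\sigma_0$ the determinant has exactly one root $s_\vartheta$ in $[0,\sigma_0]$. This root is simple, and $s_\vartheta\le\mu_n/m$.

The corresponding eigenvector is $(u,-s_\vartheta u)$ with $u=B_{s_\vartheta}^{-1}\nu_\vartheta$. Normalize it to obtain $\xi_\vartheta$, and let $a_\vartheta(\cdot)\xi_\vartheta$ be the spectral projection. Since $\nu_\vartheta$ moves from $e_1$ to $-e_1$, the values at $\vartheta=\frac13$ and $\vartheta=\frac23$ are as claimed. All other eigenvalues are less than $-\sigma_0$. By compactness, (4.7) holds uniformly on $[\frac13,\frac23]$ for any $\rho_0<\sigma_0$.

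For the other values of $\vartheta$, the first coordinate is decoupled and has friction $M$. By Lemma 1(ii), the remaining coordinates decay at a rate $c_0$ independent of $\vartheta$ and $M$. Fix $0<\rho_0<\min\{\sigma_0,c_0\}$, and take $M$ so large that $\mu_n/m<\rho_0$. As $s_+>M/2>\rho_0$, the claim follows.

*Step 2. The trajectory follows the slow direction.* Let $\tilde\varphi$ be the function given by Lemma 2 with $b=1$. For small $\varepsilon$ it is a window, with slopes in an interval $[\alpha,\beta]$ independent of $\varepsilon$. Let $Z=X_1$ be the corresponding solution.

Call $Y/\|Y\|$ the direction of a nonzero state $Y$. Choose $\kappa>0$ with $\kappa\|a_\vartheta\|\le\frac12$ for all $\vartheta$. If the direction of $Y$ is within $\kappa$ of $\xi_\vartheta$, then $a_\vartheta(Y)\ge\frac12\|Y\|$. By (4.7) there is $T_1>0$, independent of $\vartheta$ and $Y$, such that the direction of $S_\vartheta(T_1)Y$ is then within $\kappa/2$ of $\xi_\vartheta$.

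Choose $t_0$ so negative that $Z(t_0)=e^{-st_0}\xi$ and $\|Z(t_0)\|\ge1$. Put

$$Z_j=Z(t_0+jT_1),\qquad\vartheta_j=\varepsilon\log\big(1/\|Z_j\|\big).$$

By Lemma 1(ii), $0\le\vartheta_{j+1}-\vartheta_j\le\varepsilon\beta T_1$. During the $j$-th time step, $|v|\le\|Z_j\|$. So (4.2) gives

$$|\nabla\tilde\varphi(v)-\nabla\psi^{\vartheta_j}(v)|\le C\varepsilon|v|\Big(1+\log\frac{\|Z_j\|}{|v|}\Big)\le C\varepsilon\|Z_j\| .$$

By Lemma 1(i) and (ii),

$$\|Z_{j+1}-S_{\vartheta_j}(T_1)Z_j\|\le C\varepsilon\|Z_j\|,\qquad\|Z_{j+1}\|\ge e^{-\beta T_1}\|Z_j\| .$$

The map $\vartheta\mapsto\xi_\vartheta$ is uniformly continuous, and $Z_0$ has direction $\xi_{\vartheta_0}=\xi$. For small $\varepsilon$, induction therefore shows that the direction of $Z_j$ is within $\kappa$ of $\xi_{\vartheta_j}$ for every $j$.

Since $\vartheta_j\to+\infty$, we get $-a(Z_j)>0$ for large $j$. Thus $A(1)<0<A(0)$, and the window is effective. $\square$

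**Theorem 1.**

(i) *If $\lambda^2<4\mu_1$, $\Lambda>\lambda$ and $0<r<\Lambda/2$, there is a law with slopes inside $(\lambda,\Lambda)$ and rate $r$. It can be taken self-similar if $n=1$.*

(ii) *If $\lambda^2<4\mu_n$, then for every $r>0$ there is a self-similar law with rate $r$.*

*Proof.* (i) By summing laws of the separate coordinates, we may assume that $n=1$. Choose $M\ne2\sqrt{\mu_1}$ with $\max\{\lambda,2r\}<M<\Lambda$. If $M<2\sqrt{\mu_1}$, the law $\frac M2v^2$ has rate $M/2$. Otherwise, apply Lemma 3 and Proposition 4 with $\rho$ close to $s_+$, and recall that $s+s_+=M$.

(ii) We use induction on $n$. The case $n=1$ follows from (i) with $\Lambda>\max\{\lambda,2r\}$.

For $n\ge2$, the matrix $\operatorname{diag}(\mu_2,\dots,\mu_n)$ still has the eigenvalue $\mu_n$. So there is a self-similar law $\chi$ on $\mathbb R^{n-1}$ with a rate greater than $\rho:=2r$. For large $M$ we have $s<\rho<s_+$, and Lemma 4 provides an effective window. Proposition 4 applies because $r<(s+\rho)/2$. $\square$

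## 5 Fast Convergence Results

We return to a general potential satisfying $(\mathcal A_\Phi)$. Two further lemmas are needed, one to smooth the laws and one to use them successively.

**Lemma 5.** *Let $\Lambda\in(\lambda,+\infty]$, and let $\psi$ have slopes inside $(\lambda,\Lambda)$ and rate $\rho'>\rho>0$. Then some law with slopes inside $(\lambda,\Lambda)$ and rate $\rho$ is of class $C^\infty$ on $\mathbb R^n\setminus\{0\}$.*

*Proof.* Let $k$ be a smooth probability density on the space of $n\times n$ matrices, supported in $\{\|B-I\|\le\varepsilon\}$. Put

$$\bar\psi(v)=\int\psi(Bv)\,k(B)\,dB .$$

Near $v_0\neq0$, write $v=U(v)v_0$ with $U(v)=I+(v-v_0)v_0^T/|v_0|^2$. The substitution $B'=BU(v)$ moves the dependence on $v$ onto the density, so $\bar\psi$ is smooth near $v_0$.

If $\psi$ has slopes in $[\alpha,\beta]$, then $\bar\psi$ has slopes in $[(1-\varepsilon)^2\alpha,(1+\varepsilon)^2\beta]$. Also $|\nabla\bar\psi(v)-\nabla\psi(v)|\le C\varepsilon|v|$. Take $\varepsilon$ small and apply Lemma 1(iii). $\square$

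**Lemma 6.** *Let $\Lambda\in(\lambda,+\infty]$ and $r_*\in(0,+\infty]$. Suppose that for every $r\in(0,r_*)$ there is a law with slopes inside $(\lambda,\Lambda)$ and rate $r$. Then there is an even function $f$ satisfying $(\mathcal A_f)$, smooth away from the origin, such that $\Gamma(f)\ge2r_*$. If $\Lambda<+\infty$, its gradient is $(\Lambda-\lambda)$-Lipschitz.*

*Proof.* *Step 1. The constants.* Let $0<r_j\uparrow r_*$ with $r_j<r_*$. By Lemma 5, choose laws $\psi_j$, smooth away from $0$, with slopes inside $(\lambda,\Lambda)$ and rates greater than $r_j$.

Lemma 2 gives $\varepsilon_j>0$ and $[\alpha_j,\beta_j]\subset(\lambda,\Lambda)$ with the following property. For any $b_j>0$ there is a law $\Psi_j$, smooth away from $0$, such that

$$\Psi_j=\psi_j\ \text{ for }|v|\ge b_j,\qquad\Psi_j=\psi_{j+1}\ \text{ for }|v|\le d_j:=b_je^{-1/\varepsilon_j},$$

and both $\psi_j$ and $\Psi_j$ have slopes in $[\alpha_j,\beta_j]$.

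By Lemma 1(ii) and (iii), there are $\eta_j,c_j>0$ and $C_j\ge1$, independent of $b_j$, such that solutions of (4.1) with $|h|\le\eta_j\|X\|$ satisfy

$$\|X(t)\|\le C_je^{-r_jt}\|X(0)\|\ \text{ for the law }\psi_j,\qquad\|X(t)\|\le C_je^{-c_jt}\|X(0)\|\ \text{ for the law }\Psi_j.\tag{5.1}$$

Put

$$k_j=1+8\beta_j/\eta_j,\qquad T_j=(r_j^{-1}+c_j^{-1})\log\big(4C_jk_je^{1/\varepsilon_j}\big).$$

*Step 2. The function $f$.* Write $N=\sqrt{2E}$, so that $|v|\le N$. Choose $b_j\in(0,1)$ successively, so small that:

(a) $\beta_jb_j$ decreases to $0$, $\ k_{j+1}b_{j+1}<d_j$, and $4(\beta_j+\beta_{j+1})b_{j+1}\le\eta_jd_j$;

(b) every state with $N\le b_j$ satisfies $N/2\le\|X\|\le2N$ and $|\nabla\Phi(x)-Kx|\le\frac12\eta_{j+1}\|X\|$;

(c) $T_1+\dots+T_{j+1}\le j^{-1}\log(1/b_j)$.

Define $\psi=\Psi_1$ for $|v|\ge b_2$, and $\psi=\Psi_j$ for $b_{j+1}\le|v|\le b_j$, with $\psi(0)=0$. Then $\psi$ is smooth away from $0$, where its Hessian has eigenvalues in $(\lambda,\Lambda)$. By (a), $|\nabla\psi|\le\beta_jb_j$ for $0<|v|\le b_j$. Hence $\psi\in C^1(\mathbb R^n)$. The function $f=\psi-\frac\lambda2|\cdot|^2$ satisfies $(\mathcal A_f)$ and has the stated regularity.

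*Step 3. The decay.* Consider a trajectory of $(GD)$ whose energy never vanishes, and let $j\ge2$.

While $k_jb_j\le N\le d_{j-1}$, we have

$$|\nabla\psi(\dot x)-\nabla\psi_j(\dot x)|\le2\beta_jb_j\le\tfrac12\eta_j\|X\| .$$

By (b), the trajectory solves (4.1) with the law $\psi_j$ and $|h|\le\eta_j\|X\|$. By (5.1), dividing $N$ by $e^\ell$ within this range takes time at most $T_j+\ell/r_j$.

While $d_j\le N\le k_jb_j$, we have

$$|\nabla\psi(\dot x)-\nabla\Psi_j(\dot x)|\le(\beta_j+\beta_{j+1})b_{j+1}\le\tfrac12\eta_j\|X\| .$$

By (b) and (5.1), this range is crossed in time at most $T_j$.

Fix $J\ge2$, and let $y\in[d_j,d_{j-1}]$ with $j\ge J$. Once $N\le d_{J-1}$, the further time needed to reach $N\le y$ is, by (c), at most

$$2(T_1+\dots+T_j)+\frac1{r_J}\log\frac1y\le\Big(\frac2{j-1}+\frac1{r_J}\Big)\log\frac1y .$$

Letting $y\to0$ gives $\liminf_{t\to+\infty}t^{-1}\log(1/N(t))\ge r_J$. Since $J$ is arbitrary, $\Gamma(f)\ge2r_*$. $\square$

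We can now answer the question of the introduction.

**Theorem 2 [Superexponential decay].** *Assume $(\mathcal A_\Phi)$.*

(i) *If $\lambda^2<4\mu_n$, there is an even function $f$ satisfying $(\mathcal A_f)$, of class $C^\infty$ on $\mathbb R^n\setminus\{0\}$, such that every trajectory of $(GD)$ satisfies*
$$\lim_{t\to+\infty}e^{rt}E(t)=0\qquad\text{for every }r>0.$$

(ii) *If $\lambda^2<4\mu_n$, then for each $r>0$ there is an even function $f$ satisfying $(\mathcal A_f)$, smooth away from $0$ and with globally Lipschitz gradient, such that $\Gamma(f)\ge r$. It depends only on $\lambda$, $K$ and $r$.*

(iii) *If $\lambda^2>4\mu_n$, or if $\lambda^2=4\mu_n$ and $\Phi$ is quadratic, then $\Gamma(f)\le\lambda$ for every $f$ satisfying $(\mathcal A_f)$.*

*In particular, for a quadratic potential, superexponential decay of all trajectories is attainable if and only if $\lambda^2<4\mu_n$.*

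*Proof.* Assertion (i) follows from Theorem 1(ii) and Lemma 6, with $\Lambda=r_*=+\infty$.

For (ii), Theorem 1(ii) and Lemma 5 give a law $\psi$, smooth away from $0$, with a rate greater than $r/2$. Put $f=\psi-\frac\lambda2|\cdot|^2$. Every trajectory of $(GD)$ tends to $0$ and solves (4.1) with $h=Kx-\nabla\Phi(x)=o(\|X\|)$. So Lemma 1(iii) applies from some time on.

Assertion (iii) is Proposition 2. $\square$

**Theorem 3 [Optimal rate].** *Assume $(\mathcal A_\Phi)$ and $\lambda^2<4\mu_1$, and let $L>0$. Then*

$$\max\big\{\Gamma(f):\ f\text{ satisfies }(\mathcal A_f)\text{ and }\nabla f\text{ is }L\text{-Lipschitz}\big\}=\lambda+L .$$

*The maximum is attained by an even function which is smooth away from $0$. For any maximizer, $t^{-1}\log E(t)\to-(\lambda+L)$ along almost every trajectory.*

*Proof.* By Theorem 1(i), Lemma 6 applies with $\Lambda=\lambda+L$ and $r_*=\Lambda/2$. It provides a function $f$ with the stated regularity and $\Gamma(f)\ge\lambda+L$. Proposition 3 gives the reverse inequality and the last assertion. $\square$

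*Example 1.* Consider the Duffing oscillator

$$\ddot x+\dot x+f'(\dot x)+x+x^3=0 .$$

Every convex $f$ of class $C^2$ with minimum at $0$ has $\Gamma(f)\le2$. This includes the cubic damping of the seismic wave model in [11].

Suppose that the slope of $f'$ may not exceed $9$. The linear choice $f'(v)=9v$ is overdamped and gives $\Gamma(f)=10-4\sqrt6\approx0.2$. By Theorem 3, the best nonlinear choice gives $\Gamma(f)=10$. Without a bound on the slope, Theorem 2 gives $\Gamma(f)=+\infty$.

*Example 2.* Let $n=2$, $\lambda=1$ and $\Phi(x)=\frac12(\varepsilon x_1^2+x_2^2)$ with $0<\varepsilon\le\frac14$. Every $f$ of class $C^2$ has $\Gamma(f)\le2\varepsilon^{1/4}$. Every separated function $f(v)=f_1(v_1)+f_2(v_2)$ has $\Gamma(f)\le1$, by Proposition 2 applied to the first coordinate.

Nevertheless, Theorem 2 provides a convex $f$ with $\Gamma(f)=+\infty$, however small $\varepsilon$ is. So both the singularity of $f$ at the origin and the coupling of the two modes are necessary.

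*Remark 1.* The results concern the asymptotic exponent. The functions $f$ are tuned to $K$, and we do not estimate the transient, which can be long. We have not determined the optimum in Theorem 3 when $\lambda^2\ge4\mu_1$. Nor have we treated the borderline $\lambda^2=4\mu_n$ for nonquadratic potentials, or infinite dimensions.
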